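# On the sharp Karhunen–Loève truncation rate for elliptic PDEs with Sobolev coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the singular value decay of a random diffusion coefficient is inherited by the solution of $-\nabla\cdot(\kappa\nabla u)=f$. We consider the Dirichlet problem on a smooth bounded domain $D\subset\mathbb R^d$, $d\ge2$, with smooth $f\neq0$ and a scalar coefficient $\kappa\in L^2(\Omega,H^s(D))$ with values in $[\alpha,\beta]$, $0<\alpha<\beta$. The $M$-term Karhunen–Loève (KL) expansion of $\kappa$ converges with order $M^{-s/d}$. We bound two mean square energy errors by $\mathcal O(M^{-\tau/d+\varepsilon})$: the error of the truncated model, whose coefficient is cut off at $\alpha$ and $\beta$, and the error of the best rank-$M$ approximation of $u$. The exponent $\tau<s$ is a Legendre transform of the optimal $L^p$ regularity exponents for measurable coefficients. For $s\ge d/2$ it equals $s-1+\gamma$, where $\gamma$ is the optimal De Giorgi–Nash exponent. In the plane, $\gamma=\frac4\pi\arctan\sqrt{\alpha/\beta}$.

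The exponent $\tau$ is sharp for all $s>0$, $d\ge2$ and $\alpha<\beta$. In the worst case, no function of the first $M$ KL variables achieves a better one. Our construction also shows, in every dimension $d\ge2$, that the optimal interior Hölder exponent is attained and that a weak-type gradient estimate holds at the critical Meyers exponent.

**Keywords:** Karhunen–Loève approximation, singular value decay, PDEs with random coefficient, De Giorgi–Nash exponent, Meyers exponent

## 1 Introduction

Many methods for PDEs with a random coefficient start by replacing the coefficient with the first $M$ terms of its KL expansion. Stochastic Galerkin and collocation schemes work with the resulting $M$ random variables, and so do surrogates based on principal components [5]. The proper orthogonal decomposition (POD) compresses the solution in the same way. The accuracy of these methods depends on how the singular value decay of the coefficient passes through the equation.

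We study this question for

$$-\nabla\cdot(\kappa(y,\cdot)\nabla u(y,\cdot))=f\ \text{ in }D,\qquad u(y,\cdot)=0\ \text{ on }\partial D. \tag{1.1}$$

Here $D\subset\mathbb R^d$, $d\ge2$, is a bounded smooth domain, $f\ne0$ is smooth, and $y$ ranges over a probability space $\Omega$. We assume only that $\alpha\le\kappa\le\beta$ and $\kappa\in L^2(\Omega,H^s(D))$. The latter is a condition on the second moments of $\kappa$.

We first recall what is known. Griebel and Li [13] proved that the KL eigenvalues of $\kappa$ are $\mathcal O(n^{-1-2s/d})$ and that its $M$-term truncation error has the sharp order $M^{-s/d}$. For the solution of the truncated model they obtained every order below $(1-2/P)s/d$, where $P>2$ is the Meyers exponent [16]. Their estimate is uniform in $y$ and assumes uniformly bounded KL variables and uniformly elliptic truncations. A similar perturbation argument appears in [6]. The factor $1-2/P$ tends to zero as the contrast $\beta/\alpha$ grows.

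Alternatively, one can perturb the coefficient in $L^\infty(D)$, as is usual in the analysis of truncated models [7, 18]. By Sobolev embedding this costs $d/2$ derivatives. The width estimates for solution sets in [9] also rest on approximating the coefficients in $L^\infty(D)$. These results leave open whether any loss is necessary, and how large it is.

**Table 1:** Exponents $t$ for which the solution of the truncated model converges with order $M^{-t/d+\varepsilon}$.

| approach | condition | exponent $t$ |
|---|---|---|
| Meyers' estimate [13] | $s>0$ | $(1-2/P)s$ |
| perturbation in $L^\infty(D)$ | $s>d/2$ | $s-d/2$ |
| this article, sharp | $s>0$ | $\tau(s)$ from (1.2) |
| this article, sharp | $s\ge d/2$ | $s-1+\gamma$ |
| this article, sharp | $d=2,\ s\ge1$ | $s-1+\frac4\pi\arctan\sqrt{\alpha/\beta}$ |

In this article we find the exact exponent. Let $1-\theta(p)$ be the optimal order of interior differentiability in $L^p$ for solutions of $\nabla\cdot(a\nabla v)=0$ with measurable $a$, $\alpha\le a\le\beta$. Meyers' theorem says that $\theta$ vanishes near $p=2$, and the De Giorgi–Nash theorem says that $\gamma=1-\theta(\infty)$ is positive. We put

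$$\tau(s)=\max_{2\le p\le\infty}\Big\{\Big(1-\frac2p\Big)s-\theta(p)\Big\}. \tag{1.2}$$

Our results are the following.

* The error of the truncated model and the POD error of $u$ are both $\mathcal O(M^{-\tau(s)/d+\varepsilon})$ in $L^2(\Omega,H_0^1(D))$ (Theorems 3.1 and 3.2). The truncated coefficient is cut off at $\alpha$ and $\beta$, and no condition on the KL variables is needed.
* The exponent is sharp for both errors (Theorem 4.1). The lower bound holds for every surrogate that depends only on the first $M$ KL variables. It holds even for a suitable coefficient with a Whittle–Matérn covariance of small variance.
* For measurable coefficients, the interior Hölder estimate holds with the optimal exponent $\gamma$ itself, and gradients lie locally in weak $L^P$ (Theorem 5.1). In the plane, such endpoint estimates are known [3, 15, 17]. We are not aware of a corresponding result for $d\ge3$.

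For $s<d/2$ we do not obtain a closed formula for $\tau(s)$, and for $d\ge3$ the value of $\gamma$ is not known; see [14] for recent work on the Hölder exponent. We do show that $\tau(s)<s$ always, and that $\tau(s)\to\max\{s-1,0\}$ as $\beta/\alpha\to\infty$.

The main difficulty is the lower bound. A coefficient that nearly realizes $\theta(p)$ is only measurable, and smoothing it may cost an arbitrarily large $H^s$ norm. We convert it into a smooth cell that turns a uniform field into nearly uniform fields on small holes, and we lose only a fixed factor in doing so. Such cells can be nested, so that the cost of smoothing is paid only once. Nested constructions are familiar from the planar theory [3, 10]. The idea of joining nearly extremal blocks at bounded cost comes from the theory of matrix products [4, 11].

Section 2 introduces the errors and the exponents. Section 3 proves the upper bounds, and Section 4 proves their sharpness. Section 5 contains the application to regularity theory and two examples, and Section 6 concludes.

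## 2 Preliminaries

Throughout, $D\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary, and $0\ne f\in C^\infty(\bar D)$. After scaling we may assume $0<\alpha<1<\beta$. Let $\mathcal A$ be the set of measurable functions with values in $[\alpha,\beta]$. We equip $V=H_0^1(D)$ with the inner product $\langle v,w\rangle=\int_D\nabla v\cdot\nabla w$ and write $(\cdot,\cdot)$ for that of $L^2(D)$.

Let $u[a]\in V$ solve $-\nabla\cdot(a\nabla u[a])=f$. Subtracting two weak formulations gives

$$\|\nabla(u[a]-u[a'])\|_{L^2}\le(\operatorname{ess\,inf}a')^{-1}\,\|(a-a')\nabla u[a]\|_{L^2}. \tag{2.1}$$

**Assumption 2.1.** *We have $\kappa\in L^2(\Omega,H^s(D))$ for some $s>0$, and $\alpha\le\kappa\le\beta$ almost everywhere.*

Let $\kappa=\sum_n\sqrt{\lambda_n}\,\phi_n(x)\psi_n(y)$ be the singular value decomposition of $\kappa$. The KL variables are $\psi_n=\lambda_n^{-1/2}(\kappa,\phi_n)$. The sum $\kappa_M$ of the first $M$ terms satisfies

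$$M^{s/d}\|\kappa-\kappa_M\|_{L^2(\Omega\times D)}+\|\kappa-\kappa_M\|_{L^2(\Omega,H^s(D))}\le C\|\kappa\|_{L^2(\Omega,H^s(D))}. \tag{2.2}$$

The first term is bounded in [13, Theorem 3.3]. The second is bounded because truncation is an orthogonal projection in the variable $y$, cf. [2]. Neither bound uses $\alpha\le\kappa\le\beta$.

We put $u=u[\kappa]$ and $u_M=u[\min\{\beta,\max\{\alpha,\kappa_M\}\}]$. If $\alpha\le\kappa_M\le\beta$, this is the truncated model of [13]. We consider three errors in $L^2(\Omega,V)$:

$$e_M^{\rm tr}=\|u-u_M\|,\qquad e_M^{\rm best}=\|u-\mathbb E(u\mid\psi_1,\dots,\psi_M)\|,\qquad e_M^{\rm pod}=\inf_{\dim W\le M}\|u-\pi_Wu\|.$$

Here $\pi_W$ is the orthogonal projection onto $W\subset V$. The second error is the smallest one that a function of the first $M$ KL variables can achieve, so $e_M^{\rm best}\le e_M^{\rm tr}$. The third is the truncation error of the singular value decomposition of $u$.

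Next we introduce the exponents. We write $B_r(x)$ for a ball and $B_r=B_r(0)$. A function $v\in H^1$ is *$a$-harmonic* if $\nabla\cdot(a\nabla v)=0$. We measure its gradient at resolution $h$ by

$$G_hv(x)=h^{-d/2}\|\nabla v\|_{L^2(B_h(x))}.$$

**Definition 2.1.** *For $2\le p\le\infty$, let $\theta(p)$ be the infimum of all $\theta\ge0$ for which there is a constant $C$ with*

$$\|G_hv\|_{L^p(B_{1/2})}\le Ch^{-\theta}\|\nabla v\|_{L^2(B_1)} \tag{2.3}$$

*for all $0<h\le1/4$, all $a\in\mathcal A$ and all $a$-harmonic $v$ in $B_1$. Let $\tau(s)$ be given by (1.2).*

By Caccioppoli's inequality and local boundedness, (2.3) amounts to an interior bound of order $|z|^{1-\theta}$ for $v(\cdot+z)-v$ in $L^p$.

For the same class of functions $v$, let $\gamma$ be the supremum of all $\gamma'\le1$ with a uniform estimate $[v]_{C^{0,\gamma'}(B_{1/2})}\le C\|\nabla v\|_{L^2(B_1)}$. Let $P$ be the supremum of all $p$ with a uniform estimate $\|\nabla v\|_{L^p(B_{1/2})}\le C\|\nabla v\|_{L^2(B_1)}$. Then $\gamma>0$ by [12, Chapter 8] and $P>2$ by [16]. By a covering argument, none of these exponents depends on the radii of the two balls. They depend only on $d$ and $\beta/\alpha$.

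We abbreviate

$$\nu=1-\frac2p\in[0,1],\qquad\gamma_*=\frac4\pi\arctan\sqrt{\alpha/\beta}\in(0,1).$$

The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive constant.

**Proposition 2.1.** *The following statements hold.*

(i) *The function $\theta$ is nondecreasing in $p$ and continuous in $1/p$. It vanishes on $[2,P]$, and $\theta(\infty)=1-\gamma$.*

(ii) *The function $\tau$ is continuous, and for $s>0$*
$$\max\{(1-2/P)s,\ s-1+\gamma\}\le\tau(s)\le\max\{\gamma_*s,\ s-1+\gamma_*\}<s.$$

(iii) *If $s\ge d/2$, then $\tau(s)=s-1+\gamma$.*

*Proof.* Monotonicity follows from Hölder's inequality. Since $G_hv(x)\le2^{d/2}G_{2h}v(x')$ for $|x-x'|\le h$, we have $\|G_hv\|_{L^\infty}\lesssim h^{-d/p}\|G_{2h}v\|_{L^p}$ on interior balls. Interpolation yields

$$\theta(q)\le\theta(p)+d/p-d/q\qquad(p\le q), \tag{2.4}$$

and hence continuity. Clearly $\theta(p)=0$ for $p<P$. The inequalities of Caccioppoli and Morrey give $\theta(\infty)=1-\gamma$. This proves (i) and the lower bound in (ii). The function $\tau$ is a maximum of 1-Lipschitz functions and is therefore continuous.

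For the upper bound we use the classical checkerboard example. Take polar coordinates $(\varrho,\vartheta)$ in the $(x_1,x_2)$-plane, and put

* $a=\beta$ and $v=\varrho^{\gamma_*}\cos(\gamma_*\vartheta)$ for $|\vartheta|<\pi/4$;
* $a=\alpha$ and $v=\sqrt{\beta/\alpha}\,\varrho^{\gamma_*}\sin(\gamma_*(\pi/2-\vartheta))$ for $|\vartheta-\pi/2|<\pi/4$.

Extend $a$ as an even function and $v$ as an odd function. The values and fluxes match because $\tan^2(\gamma_*\pi/4)=\alpha/\beta$, so $v$ is $a$-harmonic in $\mathbb R^d$. We have $G_hv\gtrsim h^{\gamma_*-1}$ where $\varrho<h/2$. Hence $\theta(p)\ge\max\{0,\nu-\gamma_*\}$, which gives the upper bound and shows that $P<\infty$.

Finally, (2.4) with $q=\infty$ gives $\nu s-\theta(p)\le s-\theta(\infty)-(2s-d)/p$. This implies (iii). □

## 3 KL truncation error and singular value decay

In this section, constants do not depend on the coefficient, on $h$ or on $M$. We first extend (2.3) to the boundary value problem. Functions in $V$ are extended by zero.

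**Lemma 3.1.** *Let $\theta>\theta(p)$. For every $a\in\mathcal A$, every right-hand side $f\in L^\infty(D)$ and $0<h\le1$,*
$$\|G_hu[a]\|_{L^p(\mathbb R^d)}\lesssim h^{-\theta}\|f\|_{L^\infty}.$$

*Proof.* Write $w=u[a]$, assume $\|f\|_{L^\infty}=1$, and fix $\theta(p)<\theta'<\theta$. We claim that, for $0<\ell<1$, small $r$ and all $x_0$,

$$r^{-d/p}\|G_{\ell r}w\|_{L^p(B_r(x_0))}\le C(\ell^{-\theta'}+\ell^{-d/2}r)\,G_{44r}w(x_0)+C\ell^{-d/2}r, \tag{3.1}$$

where $C$ does not depend on $\ell$.

If $B_{4r}(x_0)\subset D$, let $v$ be the $a$-harmonic function in this ball with the boundary values of $w$. On the ball we have $\|\nabla v\|_{L^2}\lesssim\|\nabla w\|_{L^2}$ and $\|\nabla(w-v)\|_{L^2}\lesssim r^{1+d/2}$. Now apply (2.3), rescaled, to $v$, and use $G_{\ell r}(w-v)\le(\ell r)^{-d/2}\|\nabla(w-v)\|_{L^2}$. This gives (3.1).

If $B_{4r}(x_0)$ contains a point of $\partial D$, we move that point to the origin by a rigid motion. We flatten the boundary by a map whose Jacobian matrix is $I+\mathcal O(r)$ on $B_{40r}$, and we reflect the transformed function oddly. The result $\tilde w$ solves
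$$-\nabla\cdot\big((\tilde aI+\mathcal O(r))\nabla\tilde w\big)=\tilde f\quad\text{in }B_{20r},$$
with $\tilde a\in\mathcal A$ and $|\tilde f|\lesssim1$. Its $\tilde a$-harmonic replacement $v$ satisfies $\|\nabla(\tilde w-v)\|_{L^2}\lesssim r\|\nabla\tilde w\|_{L^2}+r^{1+d/2}$. Thus (3.1) follows as before. For all other $x_0$ the left-hand side vanishes.

Put $F(h)=\|G_hw\|_{L^p(\mathbb R^d)}$ and take the $L^p$ norm of (3.1) over a bounded neighbourhood of $D$. Choosing first $\ell$ and then $r_0$ small, we obtain
$$F(\ell r)\le(44/\ell)^{\theta}F(44r)+C\qquad(r\le r_0).$$
The energy estimate bounds $F(h)$ for $\ell r_0\le h\le1$. Since $\theta>0$, iteration proves the assertion. □

The next lemma controls the right-hand side of (2.1). For $p=\infty$, its proof is that of a trace inequality for Morrey measures, cf. [1].

**Lemma 3.2.** *Let $0<t<\tau(s)$. For $a\in\mathcal A$, $g\in H^s(D)$ and $0<h\le1$,*
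$$\big\|\min\{1,|g|\}\,\nabla u[a]\big\|_{L^2(D)}\lesssim h^t\big(1+h^{-s}\|g\|_{L^2(D)}+\|g\|_{H^s(D)}\big).$$

*Proof.* Choose $p$ and $\theta>\theta(p)$ with $\nu s-\theta=t$. Then $0<\nu\le1$. Denote the bracket on the right by $X$, and put $h_k=2^{-k}h$.

Extend $g$ to $\mathbb R^d$ by Stein's operator [19] and split its Fourier transform dyadically. This gives $g=\sum_{k\ge0}g_k$, where $\hat g_k$ is supported in $\bar B_{1/h_k}$ and $\|g_k\|_{L^2}\lesssim h_k^sX$.

Let $Q$ run through a grid of cubes of diameter $h_k$. The Sobolev inequality on each cube and Bernstein's inequality give $\sum_Q|Q|\sup_Q|g_k|^2\lesssim\|g_k\|_{L^2}^2$. Since $\nu+2/p=1$, Hölder's inequality and Lemma 3.1 yield
$$\int|g_k|^{2\nu}|\nabla u[a]|^2\lesssim\Big(\sum_Q|Q|\sup_Q|g_k|^2\Big)^{\nu}\|G_{h_k}u[a]\|_{L^p}^2\lesssim h_k^{2t}X^{2\nu}.$$
It remains to use $\min\{1,|g|\}\le\sum_k|g_k|^\nu$ and $X^\nu\le X$. □

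**Theorem 3.1** (KL truncation error)**.** *Let Assumption 2.1 hold and let $0<t<\tau(s)$. Then*
$$e_M^{\rm best}\le e_M^{\rm tr}\lesssim\big(1+\|\kappa\|_{L^2(\Omega,H^s(D))}\big)M^{-t/d}.$$

*Proof.* The coefficients of $u$ and $u_M$ differ by at most $\beta\min\{1,|\kappa-\kappa_M|\}$. For each $y$, apply (2.1) and Lemma 3.2 with $g=\kappa-\kappa_M$ and $h=M^{-1/d}$. Then take the norm in $L^2(\Omega)$ and use (2.2). □

The same lemma yields a regularity estimate that is linear in the norm of the coefficient. For planar Beltrami equations and $s<1$, related estimates were proved in [8].

**Theorem 3.2** (Singular values of the solution)**.** *Let $0<t<\tau(s)$. Then*

$$\|u[a]\|_{H^{1+t}(D)}\lesssim1+\|a\|_{H^s(D)}\qquad\text{for all }a\in\mathcal A\cap H^s(D). \tag{3.2}$$

*Under Assumption 2.1, we have $e_M^{\rm pod}=\mathcal O(M^{-t/d})$, and the $n$-th singular value of $u\in L^2(\Omega,V)$ is $\mathcal O(n^{-1/2-t/d})$.*

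*Proof.* Fix $t<t'<\tau(s)$ and put $X=1+\|a\|_{H^s}$. Extend $a$ by Stein's operator, which is bounded on $L^\infty$ and on $H^s$. Let $S_h$ be a smooth Fourier cutoff at frequency $1/h$. Let $\chi:\mathbb R\to[\alpha/2,2\beta]$ be smooth, with bounded derivatives, and equal to the identity on $[\alpha,\beta]$.

The coefficient $a_h=\chi(S_ha)$ satisfies $|a-a_h|\lesssim\min\{1,|a-S_ha|\}$ on $D$. Hence (2.1) and Lemma 3.2 give
$$\|u[a]-u[a_h]\|_V\lesssim h^{t'}X.$$
The derivatives of $a_h$ of order $j$ are $\mathcal O(h^{-j})$. The interior and boundary estimates of [12, Chapter 8], applied on balls of radius comparable to $h$, therefore give $\|u[a_h]\|_{H^{1+n}}\le C_nh^{-n}$ for every $n$. By interpolation,
$$\|u[a_h]-u[a_{h/2}]\|_{H^{1+t}}\lesssim h^{t'(1-t/n)-t}X.$$
For large $n$ the exponent is positive, and summation over dyadic $h$ proves (3.2).

Under Assumption 2.1, each $\partial_iu$ thus belongs to $L^2(\Omega,H^t(D))$. By (2.2), a subspace of $L^2(D)^d$ of dimension at most $dM$ approximates $\nabla u$ with error $\mathcal O(M^{-t/d})$. Projecting this subspace orthogonally onto $\nabla V$ does not increase the error. The bound on the singular values follows from their monotonicity. □

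## 4 Sharpness of the estimates

We first construct smooth cells from nearly extremal solutions, then nest them, and finally place them at random in $D$. In Lemmas 4.1–4.3, all constants depend only on $d$, $\alpha$ and $\beta$.

### 4.1 Efficient cells

Suppose that $a\in\mathcal A$ equals 1 outside a bounded set, and let $e\in\mathbb R^d$. Up to a constant there is a unique $a$-harmonic function $v_{a,e}$ on $\mathbb R^d$ with $\nabla v_{a,e}-e\in L^2$. The Lax–Milgram theorem gives
$$\|\nabla v_{a,e}-e\|_{L^2}\lesssim|e|\,|\{a\ne1\}|^{1/2},$$
and (2.1) holds for these functions too.

**Definition 4.1.** *A cell $(b,Z,r)$ consists of a function $b$ with values in $(\alpha,\beta)$ and $b-1\in C_c^\infty(B_1)$, and of finitely many disjoint balls $B_r(z)\subset B_1$, $z\in Z$, on which $b=1$. We call these balls holes. With $v=v_{b,e_1}$ we put*
$$A=\Big(\sum_{z\in Z}|\nabla v(z)|^2\Big)^{1/2},\qquad\mathcal E=r^{d/2}A,\qquad m=(r^d\,\#Z)^{1/2}\le1.$$
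*For $r'\le r$, let $[w]_{r'}^2=\sum_{z\in Z}\sup_{B_{r'}(z)}|\nabla w|^2$. The cell is $K$-efficient if*
$$[w]_r\le KA\,\|\nabla w\|_{L^2(B_1)}\quad\text{for every $b$-harmonic $w$ in }B_1.$$

Thus $m^2$ is the volume fraction of the holes, and $\mathcal E^2$ measures the energy in them. Efficiency means that a uniform incoming field excites the holes as strongly as any other field does, up to a constant.

For small $h$, define

$$\Psi_\nu(h)=\sup\frac{\|\nabla v\|_{L^2(E)}}{|E|^{\nu/2}\,\|\nabla v\|_{L^2(B_1)}}.$$

The supremum is taken over $a\in\mathcal A$, nonconstant $a$-harmonic $v$ in $B_1$, and nonempty unions $E\subset B_{1/2}$ of cubes of the grid $h\mathbb Z^d$. Clearly $1\lesssim\Psi_\nu(h)\le h^{-d/2}$.

Suppose $\|\nabla v\|_{L^2(B_1)}=1$ and order the cubes by decreasing energy. The root mean square of $\nabla v$ on the $j$-th cube is then at most $\Psi_\nu(h)(jh^d)^{-1/p}$. Hence $\|G_hv\|_{L^p(B_{1/4})}\lesssim\Psi_\nu(h)\log(1/h)$, and therefore

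$$\limsup_{h\to0}\frac{\log\Psi_\nu(h)}{\log(1/h)}\ge\theta(p). \tag{4.1}$$

**Lemma 4.1.** *There are $K,c,h_0>0$ such that, for all $\nu\in[0,1]$ and $h\le h_0$, there is a $K$-efficient cell with $r=ch$ and $\mathcal E\gtrsim\Psi_\nu(h)\,m^\nu$.*

*Proof.* Choose $a_0$, $v_0$ and $E$ with $\|\nabla v_0\|_{L^2(B_1)}=1$ and
$$T:=\|\nabla v_0\|_{L^2(E)}\ge\tfrac12\Psi_\nu(h)|E|^{\nu/2}.$$
Let $E^*\subset B_{5/8}$ be the union of the tripled cubes of $E$. For every $a\in\mathcal A$ and every $a$-harmonic $w$ in $B_{3/4}$, we have

$$\|\nabla w\|_{L^2(E^*)}\lesssim T\,\|\nabla w\|_{L^2(B_{3/4})}. \tag{4.2}$$

To see this, cover $B_{5/8}$ by a bounded number of balls $B_{1/32}(x)$, $x\in B_{5/8}$, and rescale $B_{1/8}(x)$ to $B_1$. The image of $E^*\cap B_{1/32}(x)$ is covered by grid cubes in $B_{1/2}$ of total measure $\lesssim|E|$. The definition of $\Psi_\nu(h)$ then gives (4.2).

*Step 1. The adjoint field is visible far away.* Let $a_1=a_0$ in $B_1$ and $a_1=1$ elsewhere. Put $F=T^{-1}1_E\nabla v_0$, and let $w$, with $\nabla w\in L^2(\mathbb R^d)$, solve $\nabla\cdot(a_1\nabla w)=\nabla\cdot F$.

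Let $H\in L^2$ be a vector field vanishing in $B_{3/4}$, and let $w_H$ solve the same equation with $H$ in place of $F$. By symmetry and (4.2), $\int H\cdot\nabla w=\int F\cdot\nabla w_H\lesssim T\|H\|_{L^2}$. Hence

$$\|\nabla w\|_{L^2(\mathbb R^d\setminus B_{3/4})}\lesssim T. \tag{4.3}$$

For a converse estimate, subtract the mean of $v_0$ and extend $v_0$ to a function in $H_0^1(B_2)$ of norm $\lesssim1$. Then
$$T=\int F\cdot\nabla v_0=\int a_1\nabla w\cdot\nabla v_0.$$
Since $v_0$ is $a_1$-harmonic in $B_1$, we may replace $w$ in $B_1$ by any function with the same trace. There is such a function whose energy is bounded by a multiple of the energy of $w$ in $B_2\setminus B_1$. Thus $\|\nabla w\|_{L^2(B_2\setminus B_1)}\gtrsim T$.

By (4.3) and Meyers' estimate, $\|\nabla w\|_{L^q(B_2\setminus B_1)}\lesssim T$ for some $q>2$. A thin shell therefore carries little energy, and there is a fixed $\delta>0$ with

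$$\|\nabla w\|_{L^2(B_2\setminus B_{1+\delta})}\gtrsim T. \tag{4.4}$$

By the mean value property, we can fix $R\ge4$ such that $|\nabla v_{a_1,e}-e|\le1/8$ on $\{|x|\ge R-1\}$ for all unit vectors $e$.

The field $\nabla w/T$ is harmonic on the connected set $\{|x|>1\}$. Harmonic fields on this set that obey the bounds from (4.3) and (4.4) form a compact family under locally uniform convergence. None of them vanishes on an open set. Consequently there is $x_0$ with $R\le|x_0|\le R+1$ and $|\nabla w(x_0)|\gtrsim T$.

*Step 2. A uniform field excites $E$.* Put $e=\nabla w(x_0)/|\nabla w(x_0)|$. By (4.3), there is a ball $B'$ centred at $x_0$, of fixed radius at most 1, on which $|\nabla w-\nabla w(x_0)|\le|\nabla w(x_0)|/8$.

Let $a_2=a_1+\delta'1_{B'}$ and $v_i=v_{a_i,e}$. By (2.1), $\|\nabla(v_2-v_1)\|_{L^2}\lesssim\delta'|B'|^{1/2}$. For a fixed small $\delta'<\beta-1$ we conclude that
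$$\int F\cdot\nabla(v_1-v_2)=\int a_1\nabla w\cdot\nabla(v_1-v_2)=\delta'\int_{B'}\nabla v_2\cdot\nabla w\ge\tfrac12\delta'|B'|\,|\nabla w(x_0)|.$$
Hence $\|\nabla v_i\|_{L^2(E)}\gtrsim T$ for $i=1$ or $i=2$. We fix this index.

*Step 3. The holes.* Let $a_3=1$ on $E$ and $a_3=a_i$ elsewhere, and put $v_3=v_{a_3,e}$. By (2.1), $\|\nabla(v_i-v_3)\|_{L^2}\lesssim\|\nabla v_3\|_{L^2(E)}$. Together with (4.2), this gives
$$T\lesssim\|\nabla v_3\|_{L^2(E)}\le\|\nabla v_3\|_{L^2(E^*)}\lesssim T.$$

For a cube $Q$ of $E$, let $Q'$ be the set of its points at distance at least $\delta''h$ from $\partial Q$. Meyers' estimate gives
$$\|\nabla v_3\|^2_{L^2(Q\setminus Q')}\lesssim(\delta'')^{1-2/q}\|\nabla v_3\|^2_{L^2(3Q)}.$$
For a fixed small $\delta''$ we therefore find points $z_Q\in Q'$ with

$$h^d\sum_Q|\nabla v_3(z_Q)|^2\gtrsim T^2. \tag{4.5}$$

*Step 4. Smoothing.* Mollify $a_3-1$ on a very small scale and multiply it by a factor slightly below 1. The new coefficient has values in $(\alpha,\beta)$. It equals 1 on the balls $B_{\delta''h/2}(z_Q)$ and outside a compact subset of $B_{R+3}$. By (2.1), dominated convergence and harmonicity near the points $z_Q$, estimate (4.5) persists.

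If $w$ is harmonic for the new coefficient in $B_{3/4}$, then (4.2) gives
$$\sum_Q\sup_{B_{\delta''h/4}(z_Q)}|\nabla w|^2\lesssim h^{-d}T^2\|\nabla w\|^2_{L^2(B_{3/4})}.$$
We take the balls $B_{\delta''h/4}(z_Q)$ as holes, shrink everything by the factor $R+3$, and rotate $e$ to $e_1$. In view of (4.5), the resulting cell is $K$-efficient with a fixed $K$. It satisfies $\mathcal E\gtrsim T$ and $m^2\le|E|$, which proves the lemma. □

### 4.2 Nesting of cells

The following lemma is a form of the dilute inclusion approximation.

**Lemma 4.2.** *Let $v$ be either $u[a]$ on $D$ or $v_{a,e_1}$ on $\mathbb R^d$. Let $B_r(z)$, $z\in Z$, be finitely many disjoint balls in its domain on which $a=1$. Let $\rho\le r/4$ and $g_z\in\mathbb R^d$, and let $a_z\in\mathcal A$ equal 1 outside $B_\rho(z)$. Define $a'$ by replacing $a$ with $a_z$ on each $B_r(z)$, and let $v'$ be the corresponding solution. Then $v_z=v_{a_z,g_z}$ satisfies*
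$$\rho^{-d}\sum_z\|\nabla(v'-v_z)\|^2_{L^2(B_{2\rho}(z))}\lesssim\sum_z\Big(\sup_{B_{2\rho}(z)}|\nabla v-g_z|^2+(\rho/r)^d|g_z|^2\Big).$$

*Proof.* The function $w_z=v_z-g_z\cdot x$ solves $-\Delta w_z=\nabla\cdot((a_z-1)\nabla v_z)$. The field on the right is supported in $\bar B_\rho(z)$ and has $L^1$ norm $\lesssim\rho^d|g_z|$. We choose the additive constant so that $w_z$ is given by the Newton potential. Then
$$r^{-1}|w_z|+|\nabla w_z|\lesssim(\rho/r)^d|g_z|\qquad\text{on }B_r(z)\setminus B_{r/2}(z).$$

Let $\chi_z\in C_c^\infty(B_r(z))$ equal 1 on $B_{r/2}(z)$, with $|\nabla\chi_z|\lesssim1/r$. Put $\tilde v=v+\sum_z\chi_zw_z$. For a test function $\varphi$, let $\varphi_z$ be its mean on $B_r(z)$. Testing the equation of $w_z$ with $\chi_z(\varphi-\varphi_z)$ gives
$$\int a'\nabla(\tilde v-v')\cdot\nabla\varphi=\sum_z\int\Big[(a_z-1)(\nabla v-g_z)\cdot\nabla\varphi+w_z\nabla\chi_z\cdot\nabla\varphi-(\varphi-\varphi_z)\nabla w_z\cdot\nabla\chi_z\Big].$$
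By Poincaré's inequality, the term with index $z$ is at most a constant times
$$\rho^{d/2}\Big(\sup_{B_\rho(z)}|\nabla v-g_z|+(\rho/r)^{d/2}|g_z|\Big)\|\nabla\varphi\|_{L^2(B_r(z))}.$$
This bounds $\|\nabla(\tilde v-v')\|_{L^2}$. The assertion follows, since $\nabla(\tilde v-v_z)=\nabla v-g_z$ on $B_{2\rho}(z)$. □

**Lemma 4.3.** *There are $K'\ge1$ and $0<\eta\le1/4$ with the following property. Call a cell balanced if $[v]_r\le K'A$. Let $(b,Z,r)$ be balanced, and let $(b_1,Z_1,r_1)$ be $K$-efficient. Insert a suitably rotated copy of $b_1$, scaled by $\eta r$, at the centre of every hole of $b$. The result is a balanced cell whose holes are the copies of the holes of $b_1$. It satisfies*

$$r'=\hat r\,r,\qquad m'=\hat m\,m,\qquad\mathcal E'\ge\hat{\mathcal E}\,\mathcal E, \tag{4.6}$$

*with the factors $\hat r=\eta r_1$, $\hat m=\eta^{d/2}m_1$ and $\hat{\mathcal E}=\frac12\eta^{d/2}\mathcal E_1$.*

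*Proof.* Put $g_z=\nabla v(z)$, and rotate the copy at $z$ so that $e_1$ points along $g_z$. If $g_z=0$, any rotation will do. The gradients of the functions $v_z$ at the new centres have $\ell^2$ norm exactly $AA_1$. By efficiency, their seminorm $[\,\cdot\,]_{r'}$ is at most $C_1KAA_1$.

Since $v$ is harmonic in the old holes, $\sup_{B_{2\eta r}(z)}|\nabla v-g_z|\lesssim\eta\sup_{B_r(z)}|\nabla v|$. Each difference $v'-v_z$ is $a_z$-harmonic in $B_{\eta r}(z)$. Lemma 4.2 and efficiency show that these differences have seminorm at most $C_2\eta KK'AA_1$.

Take $K'=2C_1K+1$, and then take $\eta$ with $C_2\eta KK'\le1/2$. We obtain $A'\ge AA_1/2$ and $[v']_{r'}\le(C_1K+\frac12)AA_1\le K'A'$. □

The trivial cell $(1,\{0\},1)$ is balanced and has $m=\mathcal E=1$, so any finite sequence of efficient cells can be nested. For the cells of Lemma 4.1, the factors satisfy

$$\hat r=c\eta h,\qquad\hat{\mathcal E}\gtrsim\Psi_\nu(h)\,\hat m^\nu. \tag{4.7}$$

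We also need an upper bound that holds for every cell with $r\le1/2$. If $-\nabla\cdot(b\nabla w)=\tilde f$ in $B_2$ and $\theta>\theta(p)$, then

$$r^{d/2}[w]_{r/2}\le C_{p,\theta}\,m^\nu r^{-\theta}\big(\|\nabla w\|_{L^2(B_2)}+\|\tilde f\|_{L^\infty}\big). \tag{4.8}$$

Indeed, interior estimates for the Laplacian give $\sup_{B_{r/2}(z)}|\nabla w|\lesssim G_rw(x)+r\|\tilde f\|_{L^\infty}$ for $x\in B_{r/4}(z)$. By Hölder's inequality, the left-hand side of (4.8) is thus $\lesssim m^\nu(\|G_rw\|_{L^p(B_1)}+\|\tilde f\|_{L^\infty})$. Now split $w$ into a $b$-harmonic part and a part in $H_0^1(B_2)$. Apply (2.3) to the first part, and Lemma 3.1 on the domain $B_2$ to the second.

**Proposition 4.1.** *Let $s>0$ and $\varepsilon>0$. There are $q\in(0,1)$ and balanced cells $(b_k,Z_k,r_k)$, $k\ge1$, with $r_k=q^k$ and with values in a common compact subset of $(\alpha,\beta)$, such that $S_k=\max\{1,m_kr_k^{-s}\}$ satisfies*
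$$\mathcal E_k\ge r_k^{\tau(s)+\varepsilon}S_k,\qquad\|b_k-1\|_{H^{s+\varepsilon}(\mathbb R^d)}\le Cr_k^{-2\varepsilon}S_k.$$
*The constant $C$ does not depend on $k$.*

*Proof.* Put $t=\tau(s)+\varepsilon$. To each cell from Lemma 4.1 we attach the affine function
$$L(\nu)=\log\big(\hat{\mathcal E}\,\hat r^{-t}(\hat m\hat r^{-s})^{-\nu}\big),\qquad0\le\nu\le1.$$
Fix $\nu$. By (1.2) and (4.7), the cell with parameters $\nu$ and $h$ has $e^{L(\nu)}\gtrsim\Psi_\nu(h)h^{\theta(p)-\varepsilon}$. By (4.1), this is unbounded as $h\to0$. Hence $L(\nu)>0$ for some cell.

By compactness, there are finitely many cells with $\max_jL_j>0$ on $[0,1]$. By the minimax theorem, a convex combination of the $L_j$ is positive on $[0,1]$. Rational approximation gives integers $n_j\ge0$ with $\sum_jn_jL_j>0$ on $[0,1]$.

Form a list in which the $j$-th cell occurs $n_j$ times. Let $q$, $\bar m$ and $\bar{\mathcal E}$ be the products of the respective factors over this list. The values $\nu=0$ and $\nu=1$ give
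$$\bar{\mathcal E}\ge q^t\max\{1,\bar mq^{-s}\}.$$
Starting from the trivial cell, we nest the whole list $k$ times. The first assertion then follows from (4.6).

Consider one insertion into a cell with parameters $r$ and $m$. It adds disjointly supported copies, scaled by $\eta r$, of one of finitely many smooth functions. Their sum has $H^n$ norm $\lesssim mr^{-n}$ for integers $n\ge0$, and hence for real $n\ge0$ by interpolation. There are $\mathcal O(k)$ insertions, and each has $mr^{-s}\lesssim S_k$. Therefore $\|b_k-1\|_{H^{s+\varepsilon}}\lesssim kr_k^{-\varepsilon}S_k$, which gives the second assertion. □

### 4.3 Random coefficients with prescribed covariance

From now on, $\phi_1,\phi_2,\dots$ are orthonormal eigenfunctions of the Neumann Laplacian $\Delta_N$ on $D$, in their natural order. They will become the KL eigenfunctions of our coefficient. For $t\in\mathbb R$ put
$$|w|_t^2=\sum_nn^{2t/d}(w,\phi_n)^2.$$
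By Weyl's law, this norm is equivalent to $\|(I-\Delta_N)^{t/2}w\|_{L^2}$. For $t\ge0$ it dominates the norm of $H^t(D)$. For fixed $\chi\in C_c^\infty(D)$ and $t\ge0$ we also have

$$\|\chi w\|_{H^{-t}(\mathbb R^d)}\lesssim|w|_{-t}. \tag{4.9}$$

This is dual to $|\chi w|_t\lesssim\|w\|_{H^t(\mathbb R^d)}$, which is clear for even integers $t$ and follows in general by interpolation.

**Lemma 4.4.** *Let $s>0$ and $0<\varepsilon\le1$. Take $r=r_k$ and $S=S_k$ from Proposition 4.1, and put $M_k=\lfloor r^{-d}\rfloor$. For all large $k$ there is a random coefficient $\kappa^{(k)}$ with values in $[\alpha,\beta]$ and the following properties.*

(i) *For all $w\in L^2(D)$,*
$$\mathbb E\,(\kappa^{(k)}-1,w)^2\lesssim r^{-C_0\varepsilon}S^2\,|w|^2_{-s-\varepsilon-d/2}.$$

(ii) *Suppose that $\tilde u$ is a measurable function of $(\kappa^{(k)},\phi_n)$, $n\le M_k$, or takes its values in a fixed subspace $W\subset V$ with $\dim W\le M_k$. Then*
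$$\mathbb E\,\|u[\kappa^{(k)}]-\tilde u\|_V^2\gtrsim r^{2\tau(s)+C_0\varepsilon}S^2.$$

*Here $C_0$ depends only on $d$ and $s$, and the implicit constants do not depend on $k$.*

*Proof.* We drop the index $k$ from the cell. The symbol $o(\cdot)$ refers to $k\to\infty$. Put
$$\rho=r^{3\varepsilon},\qquad h=\rho r,\qquad X=(\rho h)^{d/2}A=\rho^d\mathcal E,\qquad g_z=\nabla v(z).$$
Then $X\ge r^{\tau(s)+(3d+1)\varepsilon}S$. Also $X\to0$, because $\mathcal E\lesssim\|\nabla v\|_{L^2(B_1)}\lesssim1$.

*Step 1. Construction.* Let $\varphi=\Delta^l\varphi_0$, where $0\ne\varphi_0\in C_c^\infty(B_1)$ and $l$ is fixed below. The functions $\partial_i\varphi$ are linearly independent. Hence there is $\Theta\in C_c^\infty(B_1)^d$ with $\int\varphi\,\partial_i\Theta_j=\delta_{ij}$. With independent symmetric signs $\sigma_z$, put
$$\zeta(x)=\sum_z\sigma_z\,\varphi\Big(\frac{x-z}h\Big),\qquad\xi(x)=h\sum_z\sigma_z\,g_z\cdot\Theta\Big(\frac{x-z}h\Big).$$

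Since $f\ne0$, there is a ball $B_*$ with $2B_*\Subset D$ on which $|\nabla u[1]|$ is bounded below. Let $\Phi(x)=x_*+\varrho Ox$ be a random similarity, independent of the signs. Its parameters $x_*$, $\varrho$ and $O$ are independent and uniformly distributed in $B_*$, in $[\rho,2\rho]$ and in the orthogonal group, respectively. Put
$$b_\Phi=b\circ\Phi^{-1},\qquad\zeta_\Phi=\zeta\circ\Phi^{-1},\qquad\xi_\Phi=\varrho\,\xi\circ\Phi^{-1}.$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\phi_n:n\le M_k\}$. For a small $\delta>0$, fixed in Step 3, define
$$\kappa^{(k)}=b_\Phi+\delta\,(I-\Pi)\zeta_\Phi.$$

The function $\zeta_\Phi$ equals $(\varrho h)^{2l}\Delta^l$ applied to a uniformly bounded function in $C_c^\infty(D)$. Therefore $|\Pi\zeta_\Phi|_{s+d+1}\lesssim\rho^{4l}r^{-s-d-1}$. We fix $l$ so large that

$$\|\Pi\zeta_\Phi\|_{L^\infty}\lesssim|\Pi\zeta_\Phi|_{s+d+1}=o(X). \tag{4.10}$$

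Since $b=1$ on the support of $\zeta$, we have $\alpha\le\kappa^{(k)}\le\beta$ for small $\delta$ and large $k$.

*Step 2. Proof of (i).* By (4.10), we may ignore the term $\Pi\zeta_\Phi$. Put $s'=s+\varepsilon$ and $Y=b-1+\delta\zeta$. Proposition 4.1 and scaling give $\|Y\|_{H^{s'}}\lesssim r^{-2\varepsilon}\rho^{-s'}S$.

Let $\chi\in C_c^\infty(D)$ equal 1 on $2B_*$. Averaging over $x_*$ and applying Plancherel's theorem, we get
$$\mathbb E\,(Y\circ\Phi^{-1},w)^2\lesssim\int\mathbb E\,|\hat Y(\varrho O^T\omega)|^2\,|\widehat{\chi w}(\omega)|^2\,\mathrm d\omega.$$
The vector $\varrho O^T\omega$ has length at least $\rho|\omega|$, and its density is $\lesssim(\rho|\omega|)^{-d}$. Consequently
$$\mathbb E\,|\hat Y(\varrho O^T\omega)|^2\lesssim\min\big\{1,\ (\rho|\omega|)^{-d-2s'}\,\mathbb E\|Y\|_{H^{s'}}^2\big\}.$$
Now (i) follows from (4.9).

*Step 3. The response to $\zeta$.* Let $\mathcal G$ be the event that $Oe_1$ lies within distance $\rho$ of the unit vector in the direction of $\nabla u[1](x_*)$. It has probability $\gtrsim\rho^{d-1}$ and is independent of the signs. In this step we work on $\mathcal G$.

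Put $u^0=u[b_\Phi]$, $U=\varrho^{-1}u^0\circ\Phi$ and $c_*=|\nabla u[1](x_*)|$. Apply Lemma 4.2 with $a=1$, one ball of fixed radius centred at $x_*$, and the vector $c_*Oe_1$. It gives $\|\nabla(U-c_*v)\|_{L^2(B_2)}\lesssim\rho$. Moreover, $U-c_*v$ solves the equation with coefficient $b$ and right-hand side $\varrho f\circ\Phi$.

In (4.8), take a maximizer $p$ of (1.2) and $\theta=\theta(p)+\varepsilon$. Then
$$m^\nu r^{-\theta}=r^{\tau(s)-\varepsilon}(mr^{-s})^\nu\le r^{\tau(s)-\varepsilon}S\le r^{-2\varepsilon}\mathcal E.$$
Hence $[U-c_*v]_{r/2}\lesssim r^\varepsilon A$. Since the cell is balanced and $h/r\to0$, it follows that

$$\sum_z\sup_{B_h(z)}|\nabla U-c_*g_z|^2=o(A^2). \tag{4.11}$$

Let $u^1=u[b_\Phi+\delta\zeta_\Phi]$. By (2.1) and (4.11), $\|u^1-u^0\|_V\lesssim\delta X$. Also $\|\xi_\Phi\|_V\lesssim X$. We test the equations of $u^0$ and $u^1$ with $\xi_\Phi$, on whose support $b_\Phi=1$. By (4.11) and the choice of $\Theta$,
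$$\langle u^0-u^1,\xi_\Phi\rangle=\delta\int\zeta_\Phi\nabla u^1\cdot\nabla\xi_\Phi=\delta\Big(c_*(\varrho h)^dA^2+o(X^2)+\mathcal O(\delta X^2)\Big).$$
We fix $\delta$ so small that the right-hand side is $\gtrsim X^2$.

By (2.1) and (4.10), $u=u[\kappa^{(k)}]$ differs from $u^1$ by $o(X)$ in $V$. On $\mathcal G$ we thus have

$$\langle u^0-u,\xi_\Phi\rangle\gtrsim X^2,\qquad\|u^0-u\|_V+\|\xi_\Phi\|_V\lesssim X. \tag{4.12}$$

*Step 4. Proof of (ii).* Let $\mathbb E'$ denote expectation conditional on $\mathcal G$. It suffices to show $\mathbb E'\|u-\tilde u\|_V^2\gtrsim X^2$. We may assume that $\tilde u$ is square integrable.

In the first case, $\tilde u$ is a function of $\Pi\kappa^{(k)}=\Pi b_\Phi$. Then neither $\tilde u$ nor $u^0$ depends on the signs, while $\xi_\Phi$ is odd in them. Hence
$$\mathbb E'\langle\tilde u-u,\xi_\Phi\rangle=\mathbb E'\langle u^0-u,\xi_\Phi\rangle\gtrsim X^2,$$
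and the Cauchy–Schwarz inequality gives the claim.

In the second case, let $w\in V$ have norm 1. Averaging first over the signs and then over $x_*$ gives
$$\mathbb E\langle w,\xi_\Phi\rangle^2\lesssim\sum_z(\rho h)^d|g_z|^2\ \mathbb E\!\int_{B_{\varrho h}(\Phi(z))}|\nabla w|^2\lesssim(\rho h)^dX^2.$$
Therefore $\mathbb E'\|\pi_W\xi_\Phi\|_V^2\lesssim\rho^{1-d}M_k(\rho h)^dX^2=o(X^2)$. Since $u^0$ does not depend on the signs,
$$X^2\lesssim\mathbb E'\langle u^0-u,\xi_\Phi\rangle=\mathbb E'\langle u^0-u,\pi_W\xi_\Phi\rangle-\mathbb E'\langle u-\pi_Wu,\xi_\Phi\rangle.$$
By (4.12), the first term on the right is $o(X^2)$. Thus $\mathbb E'\|u-\pi_Wu\|_V^2\gtrsim X^2$. □

We can now prove the lower bound.

**Theorem 4.1** (Sharpness)**.** *Let $s>0$, and let $(\ell_n)$ be positive and nonincreasing with $\ell_n=n^{-1-2s/d+o(1)}$. Put $\mathcal C=\sum_n\ell_n\,\phi_n\otimes\phi_n$. For every sufficiently small $\mu>0$, there is a random coefficient with $\alpha\le\kappa\le\beta$, mean 1 and covariance operator $\mu\mathcal C$ such that, with the $\phi_n$ as KL eigenfunctions,*
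$$e_M^{\rm tr},\ e_M^{\rm best},\ e_M^{\rm pod}=M^{-\tau(s)/d+o(1)}\qquad(M\to\infty).$$
*If $\sum_nn^{2s/d}\ell_n<\infty$, then $\kappa$ satisfies Assumption 2.1. In particular, Theorems 3.1 and 3.2 fail for every $t>\tau(s)$.*

*Proof.* *Step 1. A mixture.* For fixed $\varepsilon$ we have $|w|^2_{-s-\varepsilon-d/2}\le C_\varepsilon(\mathcal Cw,w)$. Put $p_k=r_k^{(C_0+1)\varepsilon}S_k^{-2}$ for all large $k$. Then $\sum_kp_k<\infty$, and Lemma 4.4 (i) gives
$$\sum_kp_k\,\mathbb E\,(\kappa^{(k)}-1)\otimes(\kappa^{(k)}-1)\le C_\varepsilon'\,\mathcal C.$$
Let $\varepsilon$ run through $1,\frac12,\frac13,\dots$ Let $g$ equal the corresponding field $\kappa^{(k)}-1$ with probability $c_\varepsilon p_k$, and let $g=0$ with the remaining probability. For sufficiently small $c_\varepsilon>0$ this is well defined, and $\mathbb E\,g\otimes g\le\mathcal C$.

*Step 2. Bounded fields with given covariance.* We show that every operator $0\le\mathcal C'\le\mathcal C$ is the covariance of a centred field $Y$ with $\|Y\|_{L^\infty}\le C$, where $C$ does not depend on $\mathcal C'$.

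Let $\Gamma$ be a centred Gaussian field with covariance $\mathcal C'$. Its Cameron–Martin space embeds into $H^{(s+d)/2}(D)$, and hence into a Hölder space, uniformly in $\mathcal C'$. Kolmogorov's criterion gives $\mathbb E\|\Gamma\|_{L^\infty}\le C_1$.

Let $Y_0=\Gamma$ if $\|\Gamma\|_{L^\infty}\le12C_1$, and let $Y_0=0$ otherwise. This field is centred. The missing covariance $\mathcal C''=\mathcal C'-\mathbb E\,Y_0\otimes Y_0$ satisfies
$$0\le(\mathcal C''w,w)\le12^{-1/2}\big(\mathbb E(\Gamma,w)^4\big)^{1/2}=\tfrac12(\mathcal C'w,w).$$
We repeat the construction with $2\mathcal C''\le\mathcal C$ and continue in this way. This gives independent fields $Y_0,Y_1,\dots$, and $Y=\sum_j2^{-j/2}Y_j$ has the required properties.

*Step 3. The coefficient.* Fix $\vartheta\in(0,1]$ so small that $\alpha\le1-\vartheta g\le\beta$. Let $\kappa$ equal

* $1+g$ with probability $\mu/2$;
* $1-\vartheta g$ with probability $\mu/(2\vartheta)$;
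* $1+Y$ with the remaining probability $p_0$.

For small $\mu$ we have $p_0\ge1/2$. By Step 2, we can choose $Y$ centred, bounded by $C\sqrt{2\mu}$, and with covariance
$$p_0^{-1}\mu\Big(\mathcal C-\tfrac12(1+\vartheta)\,\mathbb E\,g\otimes g\Big).$$
For small $\mu$, the field $\kappa$ then has values in $[\alpha,\beta]$, mean 1 and covariance $\mu\mathcal C$. Since $\phi_1$ is constant, $\mathbb E\,\kappa\otimes\kappa=|D|\,\phi_1\otimes\phi_1+\mu\mathcal C$. So the $\phi_n$ are KL eigenfunctions of $\kappa$, in this order.

*Step 4. The errors.* Given $\varepsilon$ and $M$, take the least admissible $k$ with $M_k\ge M$. Then $r_k\gtrsim M^{-1/d}$. We restrict the expectation to the component $\kappa=\kappa^{(k)}$ of the mixture and apply Lemma 4.4 (ii). This gives
$$\min\{e_M^{\rm best},e_M^{\rm pod}\}^2\gtrsim p_k\,r_k^{2\tau(s)+C_0\varepsilon}S_k^2\gtrsim M^{-(2\tau(s)+(2C_0+1)\varepsilon)/d},$$
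with constants independent of $M$. Since $\varepsilon$ is arbitrarily small and $e_M^{\rm tr}\ge e_M^{\rm best}$, the lower bounds follow.

Finally, $\mathbb E|\kappa-1|_t^2=\mu\sum_nn^{2t/d}\ell_n$ is finite for all $t<s$. It is also finite for $t=s$ under the stated summability condition. The upper bounds follow from Section 3 and the continuity of $\tau$. □

**Remark 4.1.** The choice $\ell_n=n^{-1-2s/d}\log^{-2}(n+1)$ satisfies the summability condition. The Whittle–Matérn covariance $\mathcal C=(I-\Delta_N)^{-s-d/2}$ is covered by the first part of the theorem. We do not claim that these coefficients have uniformly bounded KL variables, as is assumed in [13, Section 4].

## 5 Application to the De Giorgi–Nash and Meyers exponents

The constants in (4.7) do not depend on $h$. This allows us to reach the endpoint in the deterministic regularity estimates.

**Theorem 5.1.** *There are $C,h_0>0$, depending only on $d$, $\alpha$ and $\beta$, such that*

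$$\Psi_\nu(h)\le Ch^{-\theta(p)}\qquad\text{for all }2\le p\le\infty,\ 0<h\le h_0. \tag{5.1}$$

*In particular, for all $a\in\mathcal A$ and all $a$-harmonic $v$ in $B_1$,*
$$[v]_{C^{0,\gamma}(B_{1/2})}+\|\nabla v\|_{L^{P,\infty}(B_{1/2})}\le C\|\nabla v\|_{L^2(B_1)}.$$
*Moreover, $\theta(p)>0$ for $p>P$, and $\tau(s)/s\to1-2/P$ as $s\to0$.*

*Proof.* Nest the cell of Lemma 4.1 with itself $k$ times. Apply (4.8) to the function $v_{b,e_1}$ of the resulting cell, whose energy in $B_2$ is bounded independently of $k$. With (4.6), we obtain for every $\theta>\theta(p)$
$$\hat{\mathcal E}^k\le C_{p,\theta}\,\hat m^{k\nu}\,\hat r^{-k\theta}.$$
Take $k$-th roots and let $k\to\infty$, and then let $\theta\to\theta(p)$. This gives $\hat{\mathcal E}\le\hat m^\nu\hat r^{-\theta(p)}$, and (5.1) follows from (4.7).

Now let $\|\nabla v\|_{L^2(B_1)}=1$. For $p=\infty$ and a single cube $Q$, estimate (5.1) gives $\|\nabla v\|_{L^2(Q)}\lesssim h^{d/2-1+\gamma}$. Morrey's lemma and a covering argument yield the Hölder estimate.

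Suppose that $\theta(p)=0$. Letting $h\to0$, we get $\|\nabla v\|_{L^2(E)}\lesssim|E|^{1/2-1/p}$ for all measurable $E\subset B_{1/2}$. Applied to the level sets of $|\nabla v|$, this is the weak $L^p$ estimate. By Proposition 2.1 it holds for $p=P$. It implies the strong estimate for every smaller exponent, so $\theta(p)=0$ forces $p\le P$.

Finally, as $s\to0$, the quantity $\tau(s)/s=\max_p\{\nu-\theta(p)/s\}$ converges to the largest $\nu$ with $\theta(p)=0$. This value is $1-2/P$. □

Thus the Meyers exponent used in [13] gives the correct rate to first order as $s\to0$. For $s\ge d/2$, the De Giorgi–Nash exponent takes its place.

**Example 5.1** (The plane)**.** For $d=2$, Piccinini and Spagnolo [17] proved $\gamma=\gamma_*$. The results of [3, 10, 15] give $1-2/P=\sqrt{\alpha/\beta}$. Hence
$$\tau(s)=s-1+\frac4\pi\arctan\sqrt{\frac\alpha\beta}\quad(s\ge1),\qquad\sqrt{\frac\alpha\beta}\,s\le\tau(s)\le\gamma_*s\quad(s<1).$$
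The two bounds for $s<1$ differ by a factor of at most $4/\pi$.

Take $\beta/\alpha=100$. For $s=3$, the coefficient converges with order $1.5$, and Meyers' estimate guarantees order $0.15$ for the solution. The sharp order is about $1.06$. For $s=1/2$, the coefficient converges with order $0.25$, while the sharp order for the solution lies between $0.025$ and $0.032$.

**Example 5.2** (High contrast)**.** In every dimension $d\ge2$, Proposition 2.1 gives
$$\max\{s-1,0\}<\tau(s)\le\max\{s-1,0\}+\frac4\pi\sqrt{\frac\alpha\beta}.$$
So the order of convergence stays bounded away from zero as the contrast grows if and only if $s>1$. In that case exactly one derivative is lost in the limit.

## 6 Concluding remarks

For uniformly elliptic scalar coefficients in $L^2(\Omega,H^s(D))$, on smooth domains and with smooth data, we have shown that $\tau(s)/d$ is the exact worst-case order of the KL truncation error and of the POD error of the solution. This order is always below the order $s/d$ of the coefficient. No surrogate that uses only the leading KL variables avoids the loss.

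The loss arises because the truncation error of the coefficient can be concentrated where the gradient of the solution is large. Further information on the law of $\kappa$ may exclude this. For instance, if $\nabla u\in L^\infty(\Omega\times D)$, then (2.1) gives the full order $s/d$ for the truncated model.

Three questions remain open. We have not decided whether the arbitrarily small losses in the exponents can be removed. We have not determined the sharp exponent on domains with corners. Finally, an explicit formula for $\theta(p)$ in the plane would complete Example 5.1 for $s<1$.
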